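# Coupled Conditional Particle Filters Meet as Fast as They Mix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoother of Jacob, Lindsten and Schön (2016) runs two conditional particle filters, with common random numbers and index-coupled resampling, until they return the same trajectory. The coupling inequality says that meeting cannot be faster than mixing. We ask how much slower it is. For models whose dynamics contract under common random numbers, at any rate, it is slower by at most a constant factor. With $N$ particles and a horizon $T$ up to order $N^{3/2}$, the mean meeting time and the mixing time are both of exact order $\exp(T/N+\sigma^2)$, where $\sigma^2$ is the asymptotic variance of the particle filter's log-likelihood estimator. No other coupling of the same two chains can gain more than a constant factor. In particular, a number of particles linear in $T$ suffices, whereas the available guarantee for this algorithm requires exponentially many. We also find the exact order of the variance of the smoothing estimator at each time point. No transition density is required.

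## 1 Introduction

Consider a state space model with latent process $(x_t)_{t\ge0}$ in a space $\mathbb X$. The process starts from $x_0\sim m_0$ and evolves as $x_t=F(x_{t-1},U_t)$, where the variables $U_t$ are independent and identically distributed. The observations $y_{1:T}$ are fixed and arbitrary. We write $g_t(x)=g(y_t|x)$ for the measurement density, with $g_0=1$, and $\pi$ for the smoothing distribution $p(dx_{0:T}|y_{1:T})$.

The conditional particle filter (Andrieu et al., 2010) is a Markov kernel on trajectories that leaves $\pi$ invariant. Jacob et al. (2016) couple two such chains and apply the debiasing technique of Glynn and Rhee (2014). This yields unbiased smoothing estimators, whose cost is governed by the time at which the chains meet. They expect the method to work whenever the conditional particle filter does, and point to the coupling inequality.

That inequality bounds mixing by meeting, and the expectation requires the converse. There is reason to doubt the converse. The two filters carry different reference trajectories, so their weights differ, and resampling occasionally separates a pair of particles. Separated pairs perturb the weights further, and thereby separate other pairs. We therefore ask: *how many iterations does the coupling cost, beyond those that the conditional particle filter needs in order to mix?*

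We show that the cost is a constant factor when the dynamics contract, even if the mixing time itself is exponentially large. The proof identifies both times up to constants. It also yields the exponential growth of the variance with the distance from the final time, which Jacob et al. (2016, Appendix F) observe numerically.

Section 2 describes the algorithm and earlier results. Section 3 states the theorems and compares them with published experiments, and Section 4 concludes. The proofs are in the appendices.

## 2 Coupled conditional particle filters

### 2.1 Common random numbers and index-coupled resampling

Given a reference trajectory $X=x_{0:T}$, the conditional particle filter sets $x_t^N=x_t$ and $a_t^N=N$ at all times. We call the particles $k<N$ *free*. They start independently from $m_0$. At each step they draw independent ancestors $a_t^k$ with probabilities $w_t^i\propto g_t(x_t^i)$, $i\in1{:}N$, and move to $x_{t+1}^k=F(x_t^{a_t^k},U_{t+1}^k)$.

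At the end, $b_T$ is drawn with probabilities $w_T^{1:N}$ and we set $b_t=a_t^{b_{t+1}}$. The output is $X'=(x_t^{b_t})_{t=0}^T$. Note that $b_t=N$ implies $b_s=N$ for all $s\le t$. We denote the resulting kernel by $\mathcal K$.

The coupled filter runs a second system, marked with tildes, with reference $\tilde X$. The two systems share their initial free particles and all the variables $U_t^k$. Independently for each $k<N$, the pair $(a_t^k,\tilde a_t^k)$ equals $(i,i)$ with probability $\min(w_t^i,\tilde w_t^i)$. With the remaining probability
$$v_t=1-\sum_i\min(w_t^i,\tilde w_t^i),$$
the two ancestors are drawn independently from the normalized residual weights. They then differ, and we call this a *split*. The pair $(b_T,\tilde b_T)$ is drawn in the same way.

Let $\mathcal F_t$ be generated by both systems up to and including the particles at time $t$. With respect to this filtration, each system is a conditional particle filter.

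### 2.2 The Rhee–Glynn smoother

Let $\nu$ be the law of a trajectory drawn from a bootstrap filter with $N$ particles and multinomial resampling. Draw $X^{(0)}$ and $\tilde X^{(0)}$ independently from $\nu$, and $X^{(1)}$ from $\mathcal K(X^{(0)},\cdot)$. For $n\ge2$, obtain $(X^{(n)},\tilde X^{(n-1)})$ from $(X^{(n-1)},\tilde X^{(n-2)})$ by the coupled filter. The meeting time and the estimator of $\pi(\varphi)$ are
$$\tau=\inf\{n\ge2:X^{(n)}=\tilde X^{(n-1)}\},\qquad H=\varphi(X^{(0)})+\sum_{n=1}^{\tau}\big(\varphi(X^{(n)})-\varphi(\tilde X^{(n-1)})\big).$$
We compare $\tau$ with the mixing time from a typical starting point,
$$\tau_{\rm mix}=\min\Big\{n:\int\pi(dx)\,\|\mathcal K^n(x,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\}.$$

### 2.3 Existing results

The index coupling is due to Chopin and Singh (2015). Under strong mixing conditions, $N$ proportional to $T$ suffices for $\mathcal K$ to mix (Lindsten et al., 2015; Andrieu et al., 2018; see also Del Moral et al., 2016). These bounds do not concern the meeting time, and do not identify the exponent found below. The time scale $N$ is also that of particle genealogies (Koskela et al., 2020).

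For the meeting time, the bound of Jacob et al. (2016, 2020) ensures geometric tails, but it deteriorates exponentially in $T$ and worsens as $N$ grows. Their experiments suggest taking $N$ proportional to $T$. The closest result is that of Lee et al. (2020), who assume strong mixing rather than contraction. Their guarantee for the present algorithm requires $N$ exponential in $T$. For index-coupled bootstrap filters, Sen et al. (2018) and Jasra and Yu (2020) discuss the loss of coupling over time.

Good guarantees exist for other algorithms. Backward sampling permits a fixed $N$ (Lee et al., 2020; Karjalainen et al., 2023), but requires the transition density. Middleton et al. (2019) couple particle independent Metropolis–Hastings chains instead.

## 3 Meeting time and variance

### 3.1 Assumptions

Let $(\mathbb X,d)$ be a Polish space of diameter at most one.

**Assumption 1.** There is $\gamma\in(0,1)$ such that $d(F(x,u),F(x',u))\le\gamma\,d(x,x')$ for all $x,x',u$.

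This is a version of the contraction property that Jacob et al. (2016, Section 2.4) invoke to motivate index coupling. It covers contracting dynamics on a bounded set. It also covers $F(x,u)=A(x)+u$ on $\mathbb R^{d_x}$ with arbitrary noise, when $A$ is a bounded contraction: take $d(x,x')=\min(1,|x-x'|/r)$ with $r$ large.

**Assumption 2.** There is $L\ge1$ such that $|\log g_t(x)-\log g_t(x')|\le L\,d(x,x')$ for all $t,x,x'$.

No relation between $\gamma$ and $L$ is imposed. The contraction may be weak and the observations informative.

Throughout, $c$, $C$, $c_\star$, $N_0$ and $\beta\in(0,1)$ denote positive constants that depend only on $\gamma$ and $L$. The values of $c$, $C$, $N_0$ and $\beta$ may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

### 3.2 Theoretical properties

Let $\eta_t=p(dx_t|y_{1:t-1})$, with $\eta_0=m_0$. Let $h_t$ be the density of $p(dx_t|y_{1:T})$ with respect to $\eta_t$. Define
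$$\kappa_t=\eta_t(h_t^2),\qquad\Gamma_t=\frac1N\sum_{s=t}^T\kappa_s,\qquad\Gamma=\Gamma_0 .$$
Under our assumptions $1\le\kappa_t\le C$. The quantity $\sigma^2=N^{-1}\sum_t(\kappa_t-1)$ is the usual asymptotic variance of the log-likelihood estimator (Del Moral, 2004; Bérard et al., 2014). Thus
$$\Gamma=(T+1)/N+\sigma^2 .$$

The first result holds uniformly over reference trajectories.

**Theorem 3.1.** Under Assumptions 1 and 2, let $N\ge N_0$ and $1\le T\le N^{3/2}$. From any pair of trajectories, the probability of not having met is at most $CT/N$ after one coupled step, and at most
$$Ce^{CT/N}\big(1-ce^{-CT/N}\big)^n$$
after $n$ coupled steps.

Our main result gives the exact order.

**Theorem 3.2.** Under Assumptions 1 and 2, let $m_0$ have no atoms, and let $N\ge N_0$ and $1\le T\le c_\star N^{3/2}$. Then
$$\mathbb E[\tau]\asymp\tau_{\rm mix}\asymp e^{\Gamma}.$$
Moreover, *every* coupling of two $\mathcal K$-chains started independently from $\nu$ satisfies $\mathbb P(\tau\le n)\le Cne^{-\Gamma}$ for all $n$.

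The variance at time $t$ involves only the part of the exponent that lies after $t$.

**Theorem 3.3.** Under Assumptions 1 and 2, let $N\ge N_0$ and $1\le T\le c_\star N^{3/2}$. Let $\varphi(x_{0:T})$ be a 1-Lipschitz function of $x_t$ alone, with variance $v$ under $\pi$. Then $H$ is unbiased for $\pi(\varphi)$, and
$$c\,v^3e^{2\Gamma_t}-e^{-\sqrt N}\le\mathbb V[H]\le Ce^{2\Gamma_t}.$$

The proofs have three parts.

1. The output lineage avoids the reference between times $t$ and $T$ with probability of order $e^{-\Gamma_t}$ (Appendix B). This determines the mixing time.
2. The total distance between the two particle systems stays bounded, and decays where the references are close (Appendix C). Splits do cause further splits. However, $D$ separated pairs perturb the total weight by only about $\sqrt D$, whereas contraction repairs a fixed fraction of them.
3. A split at time $t$ matters only if the output lineage reaches it, which again has probability of order $e^{-\Gamma_t}$. New disagreements are therefore slowed by the same factor as the removal of old ones (Appendix D).

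### 3.3 Practical considerations

One estimator has expected cost of order $NTe^\Gamma$. In the range of Theorem 3.2, the best order is $T^2$, and it is attained for $N\asymp T$.

Jacob et al. (2016, Appendix F.2) report the following mean meeting times for a Gaussian auto-regressive model with $T=500$. We have added the last row, recalling that $\tau\ge2$.

| $N$ | 256 | 512 | 1024 | 2048 | 4096 |
|---|---|---|---|---|---|
| mean of $\tau$ | 861.59 | 33.35 | 7.28 | 4.27 | 3.50 |
| $N\log(\text{mean}-2)$ | 1730 | 1764 | 1704 | 1679 | 1661 |

The last row is nearly constant, as one expects from an exponent proportional to $1/N$. This is only an illustration: their model lies outside our assumptions, and our theorems do not identify the prefactor.

Put $S_t=N\Gamma_t$, which does not depend on $N$. When $v$ is bounded below, cost times variance at time $t$ is of order $NT\exp\{(S_0+2S_t)/N\}$. This expression is minimized at $N=S_0+2S_t$, which suggests about three times more particles for the first state than for the last. The same experiments find $N=4096$ most efficient for early states, and $N=1024$ or $2048$ for late ones.

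## 4 Discussion

Under contraction, index-coupled resampling with common random numbers is optimal up to a constant among all couplings of independently initialized conditional particle filters. To shorten the meeting time by more than a constant, one must change the kernel or its initialization.

Our constants deteriorate as $\gamma\to1$ or $L\to\infty$, and we have not optimized them. We do not treat unbounded log-likelihoods, contraction on average only, or ancestor sampling. The restriction $T\le c_\star N^{3/2}$ comes from the proof, and at its boundary the meeting time is already exponential in $\sqrt N$.

## Appendix A. Stability of the model

Assumptions 1 and 2 hold throughout the appendices. Rescale each $g_t$ so that $\eta_t(g_t)=1$, which changes none of the algorithms. Let $\|\phi\|$ be the sum of the supremum norm and the Lipschitz constant of $\phi$. Define
$$f\phi(x)=\mathbb E[\phi(F(x,U))],\quad Q_t\phi=g_{t-1}f\phi,\quad Q_{s,t}=Q_{s+1}\cdots Q_t,\quad\Phi_{s,t}(\mu)(\phi)=\frac{\mu(Q_{s,t}\phi)}{\mu(Q_{s,t}1)}.$$
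Then $\eta_t=\eta_sQ_{s,t}$, $h_T=g_T$ and $h_{t-1}=Q_th_t$. Under $\pi$, the trajectory is a Markov chain with kernels $R_t\phi=Q_t(h_t\phi)/h_{t-1}$.

Driving two paths with the same noise shows that $\log h_s$ and $\log Q_{s,t}1$ are $L'$-Lipschitz, where $L'=L/(1-\gamma)$. Both $h_s$ and $Q_{s,t}1$ have $\eta_s$-mean one, so they take values in $[e^{-L'},e^{L'}]$.

**Lemma A.1.** The functions $Q_{s,t}\phi/Q_{s,t}1$ and $R_{s+1}\cdots R_t\phi$ have Lipschitz constants at most $C\beta^{t-s}\|\phi\|$.

*Proof.* Both operators are compositions of $t-s$ kernels of the form $\phi\mapsto f(\psi\phi)/f\psi$, with $\log\psi$ being $L'$-Lipschitz. Such a kernel applies $F(x,\cdot)$ to a reweighted noise variable. For two starting points at distance $r$, the reweighted laws have density ratio at least $e^{-2L'r}$. The noises can thus be made equal with at least this probability.

Put $B=4L'/(1-\gamma)$ and $\varrho(r)=1-e^{-Br}$. After one step, the mean of $\varrho(\text{distance})$ is at most
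$$1-e^{-2L'r}e^{-B\gamma r}=\varrho\big(\tfrac{1+\gamma}2r\big)\le\beta\varrho(r),\qquad0\le r\le1.\tag{1}$$
Iterate, and use $\varrho(r)\asymp r$ on $[0,1]$. ∎

For a probability measure $\mu$, put $q_l=Q_{l,t}1$ and $\psi_l^\mu=Q_{l,t}\phi-\Phi_{l,t}(\mu)(\phi)\,q_l$. Lemma A.1 gives $\|\psi_l^\mu\|\le C\beta^{t-l}\|\phi\|$. Also
$$\Phi_{l,t}(\mu')(\phi)-\Phi_{l,t}(\mu)(\phi)=(\mu'-\mu)(\psi_l^\mu)/\mu'(q_l).\tag{2}$$

For a particle system, let $\eta_t^N$ be the empirical measure of all $N$ particles at time $t$. Put $\mu_t=\Phi_{t-1,t}(\eta_{t-1}^N)$, with $\mu_0=m_0$, and $\xi_t=\eta_t^N-\mu_t$. Applying (2) to the standard telescoping sum (Del Moral, 2004) gives
$$\eta_t^N(\phi)=\Phi_{s,t}(\eta_s^N)(\phi)+\sum_{l=s+1}^t\frac{\xi_l(\psi_l^{\mu_l})}{\eta_l^N(q_l)}.\tag{3}$$
Omitting the last summand gives $\mu_t(\phi)$.

Suppose that at each time, all but at most two particles are conditionally independent with law $\mu_t$. Then $\xi_l(\psi)$ has conditional $L^2$ norm at most $C\|\psi\|N^{-1/2}$. So (2) and (3) yield, for $s<t$,
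$$\mathbb E\big[|\mu_t(\phi)-\eta_t(\phi)|^2\,\big|\,\mathcal F_s\big]^{1/2}\le C\|\phi\|\big(\beta^{t-s}+N^{-1/2}\big).\tag{4}$$

Next define
$$p_t(x)=\exp\Big(-\frac1N\sum_{s=t}^Th_s(x_s)\Big).$$
Call $x$ *typical* if $|\log p_t(x)+\Gamma_t|\le1$ for all $t\in0{:}T$.

**Lemma A.2.** Let $(z_t)$ be a chain with kernels $R_t$, started anywhere. Over any time interval, the sum of $h_t(z_t)-\kappa_t$ equals the increment of a fixed martingale with steps bounded by $C$, plus a term bounded by $C$. For $N\ge N_0$, the set of atypical trajectories has $\pi$-probability at most $2e^{-cN^2/T}$.

*Proof.* Let $\zeta_t=\sum_{j=t}^T(R_{t+1}\cdots R_jh_j-\kappa_j)$. Each summand has mean zero under the marginal of $\pi$ at time $t$, so $|\zeta_t|\le C$ by Lemma A.1. We have $h_t-\kappa_t=\zeta_t-R_{t+1}\zeta_{t+1}$, with the last term absent at $t=T$. This gives the first claim, with martingale steps $\zeta_t(z_t)-R_t\zeta_t(z_{t-1})$. The second claim follows from the maximal Azuma–Hoeffding inequality. ∎

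## Appendix B. Probability of avoiding the reference

**Lemma B.1.** Let $N\ge N_0$ and $T\le N^{3/2}$.

(a) For any reference $x$, any $s\in0{:}T$ and any $i<N$, we have $\mathbb P(b_s=i\,|\,\mathcal F_s)\asymp p_s(x)/N$.

(b) We have $(d\nu/d\pi)(x)\asymp e^\Gamma p_0(x)$.

*Proof.* We start from the doubly conditional representation used by Andrieu et al. (2018). On $\{b_s=i\}$, all later indices $b_t$ are free. By exchangeability, the $(N-1)^{T-s}$ possible index paths have the same probability, so we consider the path $b_t=1$ for all $t>s$.

Given the past, the probability that particle 1 at time $t$ selects a specified ancestor located at $z$, and lands in $dz'$, is
$$\frac{Q_t(z,dz')}{N\eta_{t-1}^N(g_{t-1})}=\frac{h_{t-1}(z)\,R_t(z,dz')}{N\eta_{t-1}^N(g_{t-1})\,h_t(z')}.$$
Multiply these terms and the final weight $w_T^1$, and use $h_T=g_T$ and $\eta_{t-1}^N(g_{t-1})=\eta_{t-1}^N(h_{t-1})/\mu_t(h_t)$. This gives
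$$\mathbb P(b_s=i\,|\,\mathcal F_s)=\frac{h_s(x_s^i)}{N\eta_s^N(h_s)}\;\mathbb E^\circ\Big[\prod_{t=s+1}^T\frac{1-1/N}{r_t}\Big],\qquad r_t=\frac{\eta_t^N(h_t)}{\mu_t(h_t)}.\tag{5}$$
Under $\mathbb E^\circ$, particle $N$ follows the reference, and particle 1 follows a chain $(z_t)$ with kernels $R_t$ started from $z_s=x_s^i$. The other $N-2$ particles are conditionally independent with law $\mu_t$.

Condition on the past and on $z_t$. We have $r_t\asymp1$, and $r_t-1$ has
$$\text{mean }\ \frac1N\Big(\frac{h_t(x_t)+h_t(z_t)}{\mu_t(h_t)}-2\Big),\qquad\text{second moment }\ \frac1N\Big(\frac{\mu_t(h_t^2)}{\mu_t(h_t)^2}-1\Big)+O(N^{-2}).$$
Its third and fourth moments are $O(N^{-2})$. Expanding $1/r_t$ around one, we can therefore write
$$\frac{1-1/N}{r_t}=M_t\exp\Big(\frac{-h_t(x_t)+e_t}N\Big),\qquad e_t=\kappa_t-h_t(z_t)+\epsilon_t .$$
Here $M_t$ is $1/r_t$ divided by its conditional mean, so it has conditional mean one and conditional second moment at most $1+C/N$. The remainder satisfies
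$$|\epsilon_t|\le C\big(|\mu_t(h_t)-1|+|\mu_t(h_t^2)-\kappa_t|+1/N\big).$$

Consider a block of at most $N$ consecutive times, and condition on everything before it. Let $M$ be the product of the $M_t$ over the block, and $S$ the sum of the $e_t/N$. Then $\mathbb E^\circ M=1$, $\mathbb E^\circ M^2\le C$ and $|S|\le C$. By Lemma A.2 and (4), $\mathbb E^\circ S^2\le C/N$. The Cauchy–Schwarz inequality gives
$$|\mathbb E^\circ[Me^S]-1|\le CN^{-1/2},$$
uniformly over the past. At most $\sqrt N+2$ blocks are needed, so conditioning on successive blocks shows that $\mathbb E^\circ\prod_tM_te^{e_t/N}\asymp1$. Together with (5), this proves (a).

For the bootstrap filter, summing in the same way over all $N^{T+1}$ index paths gives $(d\nu/d\pi)(x)=\mathbb E^\circ\prod_{t=0}^Tr_t^{-1}$. Now one particle follows $x$ and the other $N-1$ are conditionally independent with law $\mu_t$. The expansion becomes
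$$r_t^{-1}=M_t\exp\{(\kappa_t-h_t(x_t)+\epsilon_t)/N\},$$
and the block argument proves (b). ∎

## Appendix C. Distance between the two particle systems

Write $d_t^k=d(x_t^k,\tilde x_t^k)$ and $D_t=\sum_{k=1}^Nd_t^k$. Let $\delta_t=d_t^N$ be the distance between the references, so that $D_0=\delta_0$.

**Lemma C.1.** For $N\ge N_0$, all $T$ and all references,
$$\mathbb E[D_t]\le C\sum_{s=0}^t\beta^{t-s}\delta_s .$$

*Proof.* Put $W_t=|\eta_t^N(g_t)-\tilde\eta_t^N(g_t)|$, so that $W_t\le CD_t/N$. By Assumption 2,
$$\frac{\min(w_t^i,\tilde w_t^i)}{w_t^i}\ge\max\big(e^{-2L},\ e^{-Ld_t^i}-CW_t\big).\tag{6}$$
Since $w_t^i\le C/N$, it follows that
$$v_t\le\min\big(1-e^{-2L},\,CD_t/N\big),\qquad\mathbb E[d_{t+1}^1\,|\,\mathcal F_t]\le CD_t/N.\tag{7}$$

We use two weighted versions of $D_t$, with $\varrho$ as in (1):
$$J_t=\sum_k\frac{h_t(x_t^k)}{\eta_t^N(h_t)}\,d_t^k,\qquad K_t=\sum_k\frac{h_t(x_t^k)}{\eta_t^N(h_t)}\,\varrho(d_t^k).$$
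They satisfy $J_t\asymp K_t\asymp D_t$, and $K_t\le N$.

Two facts will be used in Steps 1 and 4. First,
$$\frac{w_t^i\,fh_{t+1}(x_t^i)}{\mu_{t+1}(h_{t+1})}=\frac{h_t(x_t^i)}{N\eta_t^N(h_t)}.\tag{8}$$
Second, suppose that the free pairs at time $t+1$ are conditionally i.i.d., and let $\bar h$ be the conditional mean of $h_{t+1}(x_{t+1}^1)$. Then
$$\mathbb E\big[1/\eta_{t+1}^N(h_{t+1})\,\big|\,\text{the past and pair }k\big]\le(1+C/N)/\bar h.\tag{9}$$
To see this, drop particles $k$ and $N$ from the denominator, and use $1/r=1-(r-1)+(r-1)^2/r$.

*Step 1: contraction, apart from the difference of total weights.* Given that a free particle of the first system selects ancestor $i$, the probability of no split is the left side of (6). This event is independent of the propagation noise. Without a split, the new distance is at most $\gamma d_t^i$, whatever the noise. With a split we use $\varrho\le1$.

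By (6) and (1), the resulting bound on $\varrho$ has mean at most $\beta\varrho(d_t^i)+CW_t$. Now use (8), (9) and $K_t\le N$, and bound the contribution of the reference by $C$. We obtain
$$\mathbb E[K_{t+1}\,|\,\mathcal F_t]\le\beta K_t+CNW_t+C.\tag{10}$$

*Step 2: cancellation in the total weights.* Condition on $\mathcal F_{l-1}$ and write $D=D_{l-1}\le N$. The free pairs at time $l$ are i.i.d., with $\mathbb E[(d_l^1)^2]\le\mathbb E[d_l^1]\le CD/N$ by (7). Hence, for $\|\psi\|\le1$,
$$\mathbb E|(\xi_l-\tilde\xi_l)(\psi)|\le\frac{C(1+\sqrt D)}N,\qquad|(\mu_l-\tilde\mu_l)(\psi)|\le\frac{CD}N,\qquad\mathbb E|\tilde\xi_l(\psi)|\le\frac C{\sqrt N}.\tag{11}$$

Apply (3) to both systems with $\phi=g_t$. Abbreviate $q=q_l$, $\psi=\psi_l^{\mu_l}$ and $\tilde\psi=\psi_l^{\tilde\mu_l}$. By (2) and (11), $\|\psi-\tilde\psi\|\le C\beta^{t-l}D/N$. The difference between the two $l$-th summands is
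$$\frac{(\xi_l-\tilde\xi_l)(\psi)+\tilde\xi_l(\psi-\tilde\psi)}{\eta_l^N(q)}-\tilde\xi_l(\tilde\psi)\,\frac{(\xi_l-\tilde\xi_l)(q)+(\mu_l-\tilde\mu_l)(q)}{\eta_l^N(q)\,\tilde\eta_l^N(q)}.$$
Use (11), together with the bound $|\tilde\xi_l(\tilde\psi)|\le C\beta^{t-l}$ for the product with $(\xi_l-\tilde\xi_l)(q)$. The mean absolute value of the difference is at most
$$C\beta^{t-l}\,\frac{1+\sqrt D+D/\sqrt N}N\le C\beta^{t-l}\,\frac{1+\sqrt D}N.$$
By (2), the initial terms of (3) differ by at most $C\beta^{t-s}D_s/N$. Writing $k_l=\mathbb E[D_l|\mathcal F_s]$, we conclude that
$$N\,\mathbb E[W_t\,|\,\mathcal F_s]\le C\beta^{t-s}D_s+C\sum_{l=s}^{t-1}\beta^{t-l}\big(1+\sqrt{k_l}\big).\tag{12}$$

*Step 3: drift at large distances.* Iterate (10) and insert (12). After increasing $\beta$,
$$k_t\le C\beta^{t-s}D_s+C\sum_{l=s}^{t-1}\beta^{t-l}\big(1+\sqrt{k_l}\big).$$
Fix $\beta_1\in(\beta,1)$ and use $\sqrt k\le\epsilon k+1/\epsilon$, with $\epsilon$ so small that $C\epsilon\sum_{j\ge1}(\beta/\beta_1)^j\le1/2$. Induction on $t$ gives $k_t\le C\beta_1^{t-s}D_s+C$. There are therefore constants $m$ and $R$ such that
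$$\mathbb E[J_{s+m}\,|\,\mathcal F_s]\le\tfrac34J_s\qquad\text{whenever }J_s>R.\tag{13}$$
Put $\Delta_s=\delta_{s+1}+\dots+\delta_{s+m}$. By (7), we also always have
$$\mathbb E[J_{s+j}\,|\,\mathcal F_s]\le C_1(J_s+\Delta_s),\qquad0\le j\le m,\tag{14}$$
for a constant $C_1$.

*Step 4: contraction at small distances.* Let $A$ be the event that none of the $N-1$ free pairs splits at step $t$. By (7),
$$\mathbb P(A\,|\,\mathcal F_t)=(1-v_t)^{N-1}\ge e^{-C_2J_t}$$
for a constant $C_2$.

Given $A$, the free pairs are i.i.d., with common ancestor $i$ chosen with probability proportional to $\min(w_t^i,\tilde w_t^i)$. The sum $\sum_i\min(w_t^i,\tilde w_t^i)fh_{t+1}(x_t^i)$ is at least $\mu_{t+1}(h_{t+1})-Cv_t$, and also at least $c$. So (7), (8) and (9) give
$$\mathbb E[J_{t+1}\,|\,\mathcal F_t,A]\le\gamma\Big(1+\frac{C(1+J_t)}N\Big)J_t+C\delta_{t+1}.$$
For $N\ge N_0$ and $J_t\le c_0N$, with $c_0$ a small constant, the coefficient of $J_t$ is at most $(1+\gamma)/2$.

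Let $\chi(r)=1-\exp\{-4C_2r/(1-\gamma)\}$ and $\theta=(3+\gamma)/4$. Restricting to $A$ and applying Jensen's inequality to the exponential gives
$$\mathbb E[\chi(J_{t+1})\,|\,\mathcal F_t]\le\chi(\theta J_t)+C\delta_{t+1}\qquad\text{if }J_t\le c_0N.$$
If $J_t>c_0N$, we use instead $\chi(J_{t+1})\le1\le\chi(J_t)+e^{-cN}J_t$.

There is a constant $c_1>0$ with $\chi(r)-\chi(\theta r)\ge c_1r$ on $[0,R]$. Take $N_0\ge R/c_0$. Sum these one-step inequalities over $m$ steps, keep the strict decrease from the first step only, and use (14):
$$\mathbb E[\chi(J_{s+m})\,|\,\mathcal F_s]\le\chi(J_s)-c_1J_s\mathbf 1\{J_s\le R\}+Ce^{-cN}J_s+C\Delta_s.\tag{15}$$

*Step 5: conclusion.* We combine the bounded function with the drift, in the manner of weak Harris theorems (Hairer et al., 2011). Put $\alpha=c_1/C_1$ and $V_t=\chi(J_t)+\alpha J_t$. Add (15) to $\alpha$ times (14) if $J_s\le R$, and to $\alpha$ times (13) otherwise. For $N\ge N_0$, both cases give
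$$\mathbb E[V_{s+m}\,|\,\mathcal F_s]\le V_s-\tfrac\alpha8J_s+C\Delta_s\le\beta V_s+C\Delta_s,$$
because $V_s\asymp J_s$. Iterate from $V_0\le C\delta_0$, and use (7) for the times between multiples of $m$. ∎

## Appendix D. Proofs of the theorems

For a pair of trajectories, extend the notation by $\delta_{-1}=\mathbf 1\{X\ne\tilde X\}$. Also put $p_{-1}=p_0$ and $\Gamma_{-1}=\Gamma$. Primes refer to the output of one coupled step.

**Lemma D.1.** Let $N\ge N_0$ and $1\le T\le N^{3/2}$, and write $p_t=p_t(X)$. For $-1\le t\le T$,
$$\mathbb E[\delta_t']\le(1-cp_t)\,\delta_t+\frac CN\sum_{u=0}^T\beta^{(t-u)_+}\,p_u\delta_u.\tag{16}$$
Moreover, $\mathbb E[\delta'_{-1}]\le CT/N$.

*Proof.* For $s<T$, let $E_s$ be the event that $b_{s+1}<N$ and $a_s^{b_{s+1}}\ne\tilde a_s^{b_{s+1}}$. Let $E_T=\{b_T\ne\tilde b_T\}$.

The set of pairs that split at step $s<T$ is $\mathcal F_{s+1}$-measurable, and its mean size is at most $C\,\mathbb E[D_s]$ by (7). Lemma B.1(a) then gives
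$$\mathbb P(E_s)\le Cp_s\,\mathbb E[D_s]/N.$$
For $s=T$, the same bound follows directly from (7).

Let $t\ge0$. If none of $E_t,\dots,E_T$ occurs, then $b_t=\tilde b_t$, and so $\delta_t'=d_t^{b_t}$. Therefore
$$\mathbb E[\delta_t']\le\mathbb P(b_t=N)\,\delta_t+\mathbb E\sum_{k<N}\mathbf 1\{b_t=k\}\,d_t^k+\sum_{s\ge t}\mathbb P(E_s)\le(1-cp_t)\,\delta_t+\frac CN\sum_{s\ge t}p_s\mathbb E[D_s],$$
using both bounds in Lemma B.1(a).

If none of $E_0,\dots,E_T$ occurs and $b_0<N$, the two outputs are built from the same initial particle and the same noise, so they coincide. They also coincide if $X=\tilde X$. The last bound thus holds for $t=-1$ too, with the sum starting at $s=0$.

Now insert Lemma C.1. Since $p_s\le e^{C(s-u)/N}p_u$ for $s\ge u$, increasing $\beta$ gives (16).

Finally, $\mathbb P(b_T=N)\le C/N$. The mean number of free particles that select the reference at a given step is at most $C$, so Lemma B.1(a) gives $\mathbb P(b_{s+1}<N,\,b_s=N)\le C/N$. Hence $\mathbb P(b_0=N)\le CT/N$. Also $\sum_s\mathbb P(E_s)\le CT/N$ by Lemma C.1, which proves the last claim. ∎

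### D.1 Proof of Theorem 3.1

The one-step bound is in Lemma D.1. For a constant $\lambda\ge1$, define
$$V=\frac N\lambda\,\delta_{-1}+\sum_{t=0}^Te^{\lambda t/N}\delta_t .$$
When we sum (16) with these weights, the last term of (16) contributes $p_u\delta_u$ with coefficient at most $Ce^{\lambda u/N}(1/\lambda+1/N)$, provided $N$ is large given $\lambda$. Choose $\lambda$ and then $N_0$ so that this is at most $ce^{\lambda u/N}/2$, where $c$ is the constant in (16).

Since $p_t\ge p_0\ge ce^{-CT/N}$, we get
$$\mathbb E[V']\le\big(1-ce^{-CT/N}\big)V.$$
We also have $(N/\lambda)\delta_{-1}\le V\le CNe^{\lambda T/N}$. Iterating proves the theorem. ∎

### D.2 Proof of Theorem 3.2

Put $\ell=1+T/N$, so that $\Gamma\le C\ell$. Suppose that the first chain starts from $\nu$ or from $\pi$. By Lemma B.1(b) and the invariance of $\pi$, all its iterates have density at most $Ce^\Gamma$ with respect to $\pi$. Let $\omega$ be the supremum, over iterations and over these two initial laws, of the probability of being atypical. Lemma A.2 gives $\omega\le Ce^{\Gamma-cN^2/T}$.

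We have $N^2/T\ge\sqrt N/c_\star$ and $\ell\le1+c_\star\sqrt N$. So for any given constant $C'$, a small enough $c_\star\le1$ and a large enough $N_0$ ensure that
$$\omega\le e^{-C'\ell-\sqrt N}.\tag{17}$$
We take $C'$ large enough for the finitely many uses below.

*Upper bounds.* Let $\delta_t^{(n)}$ denote the distances after $n$ coupled steps. We claim that
$$\mathbb E\big[\delta_t^{(n)}\big]\le C\big(e^{\Gamma_t}/n\big)^4,\qquad n\ge1,\quad-1\le t\le T.\tag{18}$$

Put $\bar p_t=e^{-\Gamma_t}$. Let $u_n(t)\le1$ be the expectation of $\delta_t^{(n)}$ on the event that the first chain's references in these $n$ steps were all typical. By (16),
$$u_{n+1}(t)\le(1-c_2\bar p_t)\,u_n(t)+\frac{C_3}N\sum_{s=0}^T\beta^{(t-s)_+}\,\bar p_s\,u_n(s),$$
with constants $c_2\le1$ and $C_3$.

For $s\ge0$ we have $1/N\le\log(\bar p_{s+1}/\bar p_s)\le C/N$. Hence, for $j\ge4$ and $N$ large given $j$,
$$\frac{C_3}N\sum_{s=0}^T\beta^{(t-s)_+}\,\bar p_s^{\,1-j}\le C_3\Big(\frac1{j-1}+\frac CN\Big)\bar p_t^{\,1-j}.$$
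Choose $j$ and then $N_0$ so that the right side is at most $c_2\bar p_t^{\,1-j}/2$. Set $a=2j/c_2$.

We show by induction that $u_n(t)\le(a/(n\bar p_t))^j$. This is trivial whenever $n\bar p_t\le a$, and in particular for $n=1$. If $(n+1)\bar p_t>a$, the induction hypothesis gives
$$u_{n+1}(t)\le\Big(\frac a{n\bar p_t}\Big)^j\Big(1-\frac{c_2\bar p_t}2\Big)\le\Big(\frac a{n\bar p_t}\Big)^j\Big(1-\frac j{n+1}\Big)\le\Big(\frac a{(n+1)\bar p_t}\Big)^j.$$
Since $u_n\le1$, it follows that $u_n(t)\le(a/(n\bar p_t))^4$.

By Theorem 3.1, there is a constant $C_4$ such that the probability of not having met is at most $Cn^{-4}$ for all $n\ge e^{C_4\ell}$. This proves (18) for those $n$. For smaller $n$, (17) gives
$$\mathbb E\big[\delta_t^{(n)}\big]\le u_n(t)+n\omega\le u_n(t)+n^{-4},$$
which completes the proof of (18).

Taking $t=-1$ gives $\mathbb P(\tau>n+1)\le C(e^\Gamma/n)^4$, so $\mathbb E[\tau]\le Ce^\Gamma$. Starting both chains independently from $\pi$, the coupling inequality gives $\tau_{\rm mix}\le Ce^\Gamma$.

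*Lower bounds.* One step of $\mathcal K$ can change coordinate $t$ only if $b_t<N$. By Lemma B.1(a) and (17), for a chain started from $\nu$ or $\pi$,
$$\mathbb P(\text{coordinate }t\text{ changes during the first }n\text{ steps})\le Cn\big(e^{-\Gamma_t}+\omega\big)\le Cne^{-\Gamma_t}.\tag{19}$$

Under $\nu$ and $\pi$, the coordinate $x_0$ has no atoms. Independent initial trajectories therefore differ at time zero almost surely. Under any coupling, they cannot meet before one of these two coordinates changes. So (19) gives $\mathbb P(\tau\le n)\le Cne^{-\Gamma}$, and hence $\mathbb E[\tau]\ge ce^\Gamma$.

Similarly, $\|\mathcal K^n(x,\cdot)-\pi\|_{\rm TV}\ge\mathcal K^n(x,\{x':x_0'=x_0\})$. By (19), the $\pi$-average of the right side is at least $1-Cne^{-\Gamma}$. Thus $\tau_{\rm mix}\ge ce^\Gamma$. ∎

### D.3 Proof of Theorem 3.3

The bounds (17)–(19) did not use the absence of atoms. We may assume $\pi(\varphi)=0$, so that $|\varphi|\le1$. By Minkowski's inequality and (18),
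$$\mathbb E[H^2]^{1/2}\le2+\sum_{n\ge1}\min\big\{1,\,C(e^{\Gamma_t}/n)^2\big\}\le Ce^{\Gamma_t}.$$

By Theorem 3.1, the series $G=\sum_{n\ge0}\mathcal K^n\varphi$ converges uniformly, and $|G|\le e^{C\ell}$. The series defining $H$ converges in $L^2$, so taking conditional expectations term by term gives
$$\mathbb E[H\,|\,X^{(0)},\tilde X^{(0)}]=G(X^{(0)})-G(\tilde X^{(0)}).$$
The initial trajectories are independent with law $\nu$. Hence $H$ is unbiased and $\mathbb V[H]\ge2\mathbb V_\nu[G]$.

By Lemma B.1(b), $d\nu/d\pi\ge c$ on typical trajectories. Since $\pi(G)=0$, (17) gives
$$\mathbb V[H]\ge c\,\pi(G^2)-Ce^{C\ell}\omega\ge c\,\pi(G^2)-e^{-\sqrt N}.$$

It remains to bound $\pi(G^2)$ from below. For a stationary chain, (19) gives
$$\pi(\varphi\,\mathcal K^k\varphi)=v-\tfrac12\mathbb E\big[(\varphi(X^{(k)})-\varphi(X^{(0)}))^2\big]\ge v-Cke^{-\Gamma_t}.$$
Suppose $v>0$, and take $n=\lceil cve^{\Gamma_t}\rceil$ with $c$ small. The right side is then at least $v/2$ for all $k<n$. Since $\mathcal K$ is a contraction on $L^2(\pi)$,
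$$\frac{nv}2\le\sum_{k<n}\pi(\varphi\,\mathcal K^k\varphi)=\pi\big(\varphi\,(G-\mathcal K^nG)\big)\le2\sqrt{v\,\pi(G^2)}.$$
Therefore $\pi(G^2)\ge n^2v/16\ge cv^3e^{2\Gamma_t}$. ∎
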